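# A Typical Graph Is a Worst-Case Graph: The Capacity of Graph Neural Networks under Planted Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive node classification the graph and the features are given. Known lower bounds on the VC dimension of graph neural networks use inputs built for the purpose, so they say nothing about the graph at hand. We ask how rich the class of ReLU graph convolutional networks is on a *typical* graph. On a dense stochastic block model with $n$ nodes, and for almost every feature matrix, we show that networks with $P$ parameters and $K$ layers have VC dimension $\Theta(PK\ln n)$. This holds for all widths above a small constant and for $PK$ up to a power of $n$. No graph on $n$ nodes gives a larger order. The labellings that we construct differ on a constant fraction of the nodes, so we also obtain the exact order of the transductive Rademacher complexity and of the number of labels needed to learn. For sufficiently deep networks the result extends to graphs of polynomial degree. Whenever the expected degree $\Delta$ is at least $\ln^2 n$, three hidden units already have VC dimension of order $\ln\Delta$.

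## 1 Introduction

A graph convolution averages over neighbours, and one expects averaging to make a model simpler. Esser, Vankadara and Ghoshdastidar (2021) study this expectation by treating the graph as part of the hypothesis class of a graph neural network (GNN). For linear networks they observe that the VC dimension on any graph lies between its values on the complete graph and on the empty graph. For ReLU networks they state an upper bound by the rank of the diffusion operator and by the last hidden width. As the rank is of order $n$ on random graphs, they turn to transductive Rademacher complexity (TRC), which they bound under a planted model for the graph and the features. This comparison remains a reference point in surveys (Vasileiou et al., 2025; Ayday et al., 2026).

Their analysis does not ask what the capacity of the non-linear classifiers on the planted model actually is. We answer this question, and find that a typical graph increases capacity by as much as any graph can, up to a constant factor.

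**VC dimension of neural networks.** For ReLU networks without a graph, region counting and bit extraction give nearly matching bounds (Bartlett et al., 1998, 2019). Scarselli et al. (2018) bound the VC dimension of recurrent GNNs. The closest result to ours is by Morris et al. (2023). For graph classification they prove the upper bound $O(PK\log(uP))$, where $u$ is the number of Weisfeiler–Leman colours. They also prove the lower bound $\Omega(\log u)$ for one small architecture, and Daniëls and Geerts (2024) extend it to width one. For transformers on sequences of length $T$, Yang, Srebro and Li (2026) obtain a lower bound of order $PK\log T$ by a recursive retrieval construction.

These lower bounds choose the inputs to be shattered. We can choose neither the graph nor the features, and our architecture has no skip connection with which a node could keep its own state. Anthony et al. (1995) study the VC dimension of the neighbourhoods of a random graph, a problem that involves no network.

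**Norm-based and limit analysis.** Norm-based bounds (Lv, 2021; Esser et al., 2021) control real-valued outputs, and apply to classifiers through a margin. On large random graphs, a GNN with fixed parameters converges to a continuous model (Keriven et al., 2020). Neither approach describes the set of all labellings that an architecture can produce on one sampled graph.

**Contributions and paper structure.**

1) In Section 2 we set up the problem and reduce it to counting labellings that differ on a constant fraction of the nodes.

2) In Section 3 we show that, under the planted model, every fixed architecture of width at least three has VC dimension $\Theta(\ln\Delta)$. This disproves the bound by the last hidden width.

3) In Section 4 we prove the main result, a lower bound of order $PK\ln\Delta$. For polynomial degrees it determines the VC dimension, the TRC and the label complexity up to constants.

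4) We also show that the lower bounds persist under norm constraints, residual connections and sigmoidal activations.

Section 5 discusses limitations. The proofs are in the appendix.

## 2 Statistical Framework for the Capacity of a GNN on a Fixed Graph

### 2.1 Framework for Transductive Learning

Fix a graph on $[n]$ with adjacency matrix $A$ and degree matrix $D$, and fix features $X\in\mathbb R^{n\times d}$. The diffusion operator $S$ is either of
$$S_{\rm loop}=A+I,\qquad S_{\rm nor}=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}.$$

**Formal setup of GNNs.** A network with $K\ge2$ layers and width $w$ computes $g_0=X$ and
$$g_k=\mathrm{ReLU}\big(Sg_{k-1}W_k+\mathbf 1b_k^\top\big)\in\mathbb R^{n\times w},\qquad 1\le k<K.$$
It outputs the labelling $\mathrm{sign}(Sg_{K-1}W_K+b_K\mathbf 1)$, where $W_K\in\mathbb R^w$ and $\mathrm{sign}(0)=-1$. The number of parameters is
$$P=(d+1)w+(K-2)w(w+1)+w+1.$$
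Let $\mathcal H\subseteq\{\pm1\}^n$ be the set of all such labellings. Its VC dimension is the size of the largest set of nodes that it shatters.

**Definition 1 (TRC; El-Yaniv and Pechyony, 2009).** Let $\sigma_1,\dots,\sigma_n$ be independent. Each takes the values $+1$ and $-1$ with probability $m(n-m)/n^2$ each, and is $0$ otherwise. The TRC for $m$ labelled nodes is
$$\mathfrak R_{m,n}(\mathcal H)=\Big(\frac1m+\frac1{n-m}\Big)\,\mathbb E\max_{f\in\mathcal H}\sigma^\top f .$$

### 2.2 An Upper Bound for Every Graph

The following bound is the counting argument of Bartlett et al. (1998, 2019), which Morris et al. (2023) applied to GNNs.

**Proposition 1 (Upper bound on the VC dimension).** Suppose that every ball of radius $K$ in the graph has at most $R$ nodes. Then, for every $X$ and an absolute constant $C$,
$$\mathrm{VCdim}(\mathcal H)\le C\,PK\ln(wKR).$$

On the empty graph $R=1$, so the bound does not depend on $n$. On the complete graph all labellings in $\mathcal H$ are constant. On every graph, the bound is $O(PK\ln n)$ when $wK\le n$.

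### 2.3 From Separated Labellings to Generalisation

A shattered set may consist of a few unusual nodes that a random training set never meets. We therefore prove lower bounds for a stronger quantity.

**Definition 2 (Packing entropy).** $\mathrm{Ent}_\gamma(\mathcal H)$ is the natural logarithm of the largest size of a subset of $\mathcal H$ in which any two members differ on at least $\gamma n$ nodes.

Its consequences follow from standard tools.

**Proposition 2 (Consequences of packing).** Let $E=\mathrm{Ent}_\gamma(\mathcal H)>0$ and $V=\mathrm{VCdim}(\mathcal H)$. With constants depending only on $\gamma$, the following hold.

(a) $V\ge cE$.

(b) For $1\le m\le n/2$,
$$c\min\{1,\sqrt{E/m}\}\le\mathfrak R_{m,n}(\mathcal H)\le C\min\{1,\sqrt{V/m}\}.$$

(c) Suppose that a learner must recover every $f\in\mathcal H$, with probability at least $1/2$, with errors on fewer than $\gamma n/2$ nodes. Then it needs at least $E/\ln2-1$ labels, even if it chooses the labelled nodes adaptively. The labels of $CV$ uniformly random nodes suffice.

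## 3 VC Dimension under Planted Models

### 3.1 Model

The nodes form two communities $V_+,V_-$ of size $n/2$. Edges are independent, with probability $p$ within a community and $q$ between communities. Put $\Delta=n(p+q)/2$. We fix $\varepsilon\in(0,1)$ and assume throughout that
$$\varepsilon p\le q\le p\le1-\varepsilon,\qquad \Delta\ge\ln^2n. \tag{1}$$
From now on, $c,C,\gamma$ denote positive constants that depend only on $\varepsilon$.

We say that a statement holds **typically** if, with probability $1-o(1)$ over the graph as $n\to\infty$, it holds for Lebesgue-almost every $X$. This covers the Gaussian mixture features of Esser et al. (2021), whatever their alignment with the communities. It also covers any feature matrix after an arbitrarily small Gaussian perturbation.

### 3.2 Bounds for a Fixed Architecture

**Theorem 1 (Three hidden units have unbounded capacity).** Typically, for all $w\ge3$ and $K\ge2$, we have $\mathrm{Ent}_\gamma(\mathcal H)\ge\ln(\Delta/4)$ and
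$$c\ln\Delta\le\mathrm{VCdim}(\mathcal H)\le C\,PK^2\ln(w\Delta).$$
In particular, for a fixed architecture the VC dimension is $\Theta(\ln\Delta)$.

**Influence of the graph information.** For a fixed architecture, the VC dimension is bounded on the empty and complete graphs, but diverges on the random graphs between them. Three units can select a group of about $1/p$ nodes, and the last diffusion turns that group into its neighbourhood. Disjoint groups have very different neighbourhoods, so the graph acts as an error-correcting code.

**The last hidden width.** Proposition 1 of Esser et al. (2021) states that the VC dimension of ReLU GNNs is at most $\min\{\mathrm{rank}(S),w\}$. Theorem 1 shows that the bound by $w$ fails, as does any bound that depends on the architecture alone. Their argument treats $g_{K-1}$ as a fixed matrix, whereas it varies with the parameters. The bound by the rank remains valid, up to adding one for the bias.

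## 4 Influence of Depth, Width and Residual Connections

### 4.1 Matching Bounds for Deep Networks

**Theorem 2 (A typical graph attains the worst case).** Typically, the following holds for all architectures with
$$w\ge11,\qquad PK\le\Delta^{1/10},\qquad \Delta^{\lfloor K/2\rfloor}\ge\varepsilon n. \tag{2}$$
The packing entropy satisfies
$$\mathrm{Ent}_\gamma(\mathcal H)\ge c\,PK\ln\Delta.$$
If in addition $\Delta\ge n^\varepsilon$, then for all $1\le m\le n/2$,
$$\mathrm{VCdim}(\mathcal H)=\Theta(PK\ln n),\qquad \mathfrak R_{m,n}(\mathcal H)=\Theta\Big(\min\Big\{1,\sqrt{\tfrac{PK\ln n}{m}}\Big\}\Big).$$
In that case $\Theta(PK\ln n)$ labels are necessary and sufficient in the sense of Proposition 2(c).

The last condition in (2) asks, roughly, that half of the layers reach a constant fraction of the graph. In the dense setting $\Delta\ge\varepsilon n$, it holds for every $K\ge2$. Taking $p=q=1/2$ shows that the conclusion holds for almost all graphs on $n$ nodes.

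**Role of depth.** We place about $P$ real numbers on nodes and send each along a route of our choice. At every layer, we arrange that the diffused signal almost equals a reference signal at the next nodes of the routes, and nowhere else. Four units per channel cut out the small difference, which carries the remaining instructions. This is a form of bit extraction in which the digits are nodes, so each parameter gives order $\ln\Delta$ bits per layer.

The visited nodes must also be remembered despite the diffusion. Two diffusions followed by a threshold restore any small subset of a community, much as in an associative memory (Hopfield, 1982).

**Role of normalisation and alignment.** The order of the capacity is the same for $S_{\rm loop}$ and $S_{\rm nor}$, and for every alignment of features and communities. For binary classifiers in the regime of Theorem 2, the TRC improves on the VC bound by at most a constant factor.

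### 4.2 Other Hypothesis Classes

**Proposition 3 (Norms, residual connections and activations).**

(a) Imposing positive upper bounds on the norms of the $W_k$ and $b_k$ does not change $\mathcal H$.

(b) Let $w=d$ and $\alpha\in(0,1)$. Theorems 1 and 2 also hold for the residual layers
$$g_k=\mathrm{ReLU}\big((1-\alpha)(Sg_{k-1}W_k+\mathbf 1b_k^\top)+\alpha X\big).$$

(c) The lower bounds in both theorems hold for every continuous activation with distinct finite limits at $\pm\infty$ and a non-zero derivative at some point, such as $\tanh$.

By (a), a norm-based bound for real-valued GNNs does not transfer to their signs without a margin.

## 5 Conclusion

A random graph with generic features lets a plain graph convolutional network reach the largest capacity that its size allows. The number of labels needed to learn even a fixed architecture therefore grows with the degree.

Our bounds on the joint dependence on $P$ and $K$ match only under (2) and for polynomial degrees. We have not optimised the exponent $1/10$. The networks in the proof use parameters of high precision. This is unavoidable, since $B$ bits per parameter allow at most $2^{PB}$ labellings. Finally, the results concern the whole hypothesis class, and do not say which of its members gradient descent finds.

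# Appendix

## A Proofs of Propositions 1 and 2: General Bounds

*Proof of Proposition 1.* Any $N\ge P$ polynomials of degree at most $K$ in $P$ variables produce at most $2(2eNK/P)^P$ sign vectors (Anthony and Bartlett, 1999, Theorem 8.3).

Suppose that $m\ge P$ nodes are shattered. In each layer, at most $mwR$ pre-activations influence their outputs. Once the signs of the relevant pre-activations in earlier layers are fixed, these are polynomials of degree at most $K$ in the parameters. Hence
$$2^m\le\big(2(2emwRK/P)^P\big)^K.$$
With $t=m/(PK)$ this gives $2^t\le4etwRK^2$, so $t\le C\ln(wKR)$. □

*Proof of Proposition 2.* (a) Haussler (1995) gives $e^E\le e(V+1)(2e/\gamma)^V$. Also $V\ge1$, since $|\mathcal H|\ge2$. The claim follows.

(b) Let $\Omega$ be the support of $\sigma$. It contains each node independently with probability between $m/n$ and $2m/n$. Given $\Omega$, the expected maximum is non-negative and at most $\min\{|\Omega|,C\sqrt{V|\Omega|}\}$, by Dudley's entropy integral and Haussler's bound. Jensen's inequality gives the upper bound.

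For the lower bound, keep $\mathcal M=\min\{e^E,\lfloor e^{\gamma m/16}\rfloor\}$ members of the packing, and suppose first that $\mathcal M\ge2$. By Chernoff's bound, a given pair differs on fewer than $\gamma m/2$ nodes of $\Omega$ with probability at most $e^{-\gamma m/8}$. So with probability at least $1/2$, all pairs are at Euclidean distance at least $\delta=\sqrt{2\gamma m}$ on $\Omega$.

Sudakov minoration for Bernoulli processes (Talagrand, 2021, Section 6.4) states that $\mathcal M$ vectors with entries in $[-1,1]$ and mutual distances at least $\delta$ have expected Rademacher maximum at least $c\min\{\delta\sqrt{\ln\mathcal M},\delta^2\}$. Since $\ln\mathcal M\ge\min\{E,\gamma m/32\}$, the claim follows.

If $\mathcal M=1$, then $m\le12/\gamma$. Two members of the original packing differ on $\Omega$ with probability at least $1-e^{-\gamma}$. In that event the conditional expected maximum is at least $1$, which suffices.

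(c) Fix the internal randomness of a learner that reads $m$ labels. It has at most $2^m$ possible outputs, and each output succeeds for at most one member of the packing. Averaging over the packing gives $2^me^{-E}\ge1/2$. Sufficiency is the realisable VC bound for the uniform distribution on $[n]$ (Anthony and Bartlett, 1999, Chapter 4). □

## B Concentration Bounds for the Planted Graph

Rescaling $S$ does not change $\mathcal H$, so we replace $S_{\rm nor}$ by $\Delta S_{\rm nor}$. In both cases we then have
$$S_{ij}=\rho_i\rho_j(A+I)_{ij},\qquad\text{with }\rho_i=1\ \text{ or }\ \rho_i=\sqrt{\Delta/(\deg_i+1)}.$$
Write $\mathcal N(U)$ for the set $U$ together with its neighbours. If $u\ge0$ has support $U$, then $Su\ge0$ has support $\mathcal N(U)$.

By (1), $np/2\le\Delta\le np$ and $\sqrt{\Delta\ln n}\le\Delta^{3/4}$. We take $n$ large. Each lemma of this section holds with probability $1-o(1)$, simultaneously for all sets and vectors in its statement. We may therefore apply the lemmas to sets that depend on the graph.

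**Lemma 1 (Degrees).** All $i$ satisfy $\deg_i+1\le2\Delta$ and $|\rho_i-1|\le C\Delta^{-1/4}$. Moreover, $\sum_i(\rho_i-1)^4\le Cn/\Delta^2$.

*Proof.* Fix a set $U$ of size $u$ and signs $(\tau_i)_{i\in U}$. The variable $\sum_{i\in U}\tau_i(\deg_i-\mathbb E\deg_i)$ is a sum over node pairs of independent centred terms. These are bounded by $2$ and have total variance at most $2u\Delta$. Since $\ln(en/u)\le\Delta$, Bernstein's inequality shows that the sum exceeds $Cu\sqrt{\Delta\ln(en/u)}$ with probability at most $(en/u)^{-3u}$.

There are at most $(en/u)^{2u}$ choices of $(U,\tau)$, and $\sum_{u=1}^n(en/u)^{-u}=o(1)$. Also $|\mathbb E\deg_i+1-\Delta|\le1$. Hence, for every $u$, the $u$-th largest value of $|\deg_i+1-\Delta|$ is at most $C\sqrt{\Delta\ln(en/u)}$. The case $u=1$ gives the first two claims. The last follows from $\sum_u\ln^2(en/u)=O(n)$. □

Call a set *small* if it has at most $\Delta^{1/5}$ nodes.

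**Lemma 2 (Small sets).**

(a) If $u\ne0$ has small support, then $S^ku\ne0$ for all $k\ge1$.

(b) If that support lies in $V_+$, then $Su$ has at least $\Delta^{2/3}$ non-zero entries in $V_+$.

(c) If $B\subseteq V_+$ is small, then every entry of $S^2\mathbf 1_B$ on $B$ exceeds every entry outside $B$.

*Proof.* Up to an additive $2$, each count $|\mathcal N(i)\cap\mathcal N(j)\cap V_\pm|$ is a sum of independent indicators with total mean at most $\Delta$. By Bernstein's inequality, all these counts are within $C\Delta^{3/4}$ of their means. By Lemma 1, including the weights $\rho$ changes them by $O(\Delta^{3/4})$.

Let $\kappa=n(p^2+q^2)/2\le(1-\varepsilon)\Delta$. Let $G_{ij}=\kappa$ if $i,j$ are in the same community, and $G_{ij}=npq\le\kappa$ otherwise. Then $G$ is positive semidefinite, and
$$(S^2)_{ij}=(\Delta-\kappa)\delta_{ij}+G_{ij}+O(\Delta^{3/4}). \tag{3}$$
Summed over a small set, the errors are $O(\Delta^{19/20})=o(\Delta)$.

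(a) By (3), $\|Su\|_2^2\ge(\varepsilon-o(1))\Delta\|u\|_2^2>0$. As $S$ is symmetric, $\ker S^k=\ker S$.

(b) For $i,j\in V_+$ we have in the same way
$$\sum_{l\in V_+}S_{li}S_{lj}=\tfrac n2\big(p(1-p)\delta_{ij}+p^2\big)+O(\Delta^{3/4}).$$
Thus $\sum_{l\in V_+}(Su)_l^2\ge\varepsilon\Delta\|u\|_2^2/4$. Each summand is at most $2\Delta^{1/5}\|u\|_2^2$, so at least $\varepsilon\Delta^{4/5}/8\ge\Delta^{2/3}$ summands are non-zero.

(c) By (3), the entries on $B$ are at least $\kappa|B|+(\varepsilon-o(1))\Delta$. The others are at most $\kappa|B|+o(\Delta)$. □

**Lemma 3 (Expansion).** If $1\le|U|\le n/\Delta$, then
$$|\mathcal N(U)|=\Delta|U|\big(1+O(\Delta|U|/n+\Delta^{-1/4})\big).$$

*Proof.* For $i\notin U$, let $t_i\le p|U|$ be the expected number of edges from $i$ to $U$. The events $i\in\mathcal N(U)$ are independent, with probabilities in $[t_i-t_i^2/2,\,t_i]$. Also $\sum_{i\notin U}t_i=\Delta|U|-O(p|U|^2)$. So the mean of $|\mathcal N(U)|$ has the stated form. By Bernstein's inequality, a deviation of $C|U|\sqrt{\Delta\ln n}$ has probability at most $n^{-3|U|}$. A union bound finishes the proof. □

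For a positive integer $s$, call $(U,U')$ an *$s$-pair* if both sets have at most $2s$ nodes and each has at least $s/4$ nodes outside the other.

**Lemma 4 (From sets to separated labellings).**

(a) For fixed $0<\theta_1<\theta_2$ there is $\gamma>0$ such that every $s$-pair with $\theta_1\le sp\le\theta_2$ satisfies $|\mathcal N(U)\setminus\mathcal N(U')|\ge\gamma n$.

(b) Put $t_U=p|U\cap V_+|+q|U\cap V_-|$ and $f_U=\mathrm{sign}(S\mathbf 1_U-t_U\mathbf 1)$. There are $\theta_0>1$ and $\eta,\gamma>0$, depending only on $\varepsilon$, with the following property. For every $s$-pair with $\theta_0/p\le s\le\eta n$, the labellings $f_U$ and $f_{U'}$ differ on at least $\gamma n$ nodes.

*Proof.* (a) Here $s=o(n)$, so at least $n/2$ nodes lie outside $U\cup U'$. Each of them independently belongs to $\mathcal N(U)\setminus\mathcal N(U')$ with probability at least
$$(1-p)^{2s}\big(1-(1-q)^{s/4}\big)\ge e^{-2\theta_2/\varepsilon}\big(1-e^{-\varepsilon\theta_1/4}\big)=:4\gamma.$$
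A given pair therefore fails with probability at most $e^{-\gamma n/4}$. There are only $e^{o(n)}$ pairs.

(b) Put $\tau=\sqrt{sp}$. For $\eta\le1/16$, at least $n/4$ nodes $i$ lie in $V_+\setminus(U\cup U')$. For such a node, let $Z_0,Z_1,Z_2$ be its centred numbers of edges to $U\cap U'$, $U\setminus U'$ and $U'\setminus U$. These variables are independent.

Chebyshev's inequality gives $\mathbb P(|Z_0|\le2\tau)\ge1/2$. The variances of $Z_1$ and $Z_2$ are at least $\varepsilon^2\tau^2/4$. If $\theta_0$ is large, the Berry–Esseen theorem bounds $\mathbb P(Z_1\ge3\tau)$ and $\mathbb P(Z_2\le-3\tau)$ below by a positive constant. So for some $\gamma>0$ that does not depend on $\eta$, with probability at least $16\gamma$,
$$((A+I)\mathbf 1_U)_i-t_U\ge\tau\quad\text{and}\quad((A+I)\mathbf 1_{U'})_i-t_{U'}\le-\tau. \tag{4}$$
These events are independent over $i$. Hence (4) holds at $2\gamma n$ nodes or more, except with probability $e^{-\gamma n/2}$. There are at most $n(e/(2\eta))^{4\eta n}$ triples $(s,U,U')$, so a union bound applies when $\eta$ is small.

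It remains to replace $A+I$ by $S$. We have
$$\|(S-A-I)\mathbf 1_U\|_1\le2\sum_{j\in U}\sum_{i\in\mathcal N(j)}\big(|\rho_i-1|+|\rho_j-1|\big).$$
The sum has at most $8s\Delta$ terms of the form $|\rho_l-1|$, and each $l$ occurs at most $4\Delta$ times. By Hölder's inequality and Lemma 1, it is at most
$$C(s\Delta)^{3/4}(n/\Delta)^{1/4}\le C\eta^{1/4}n\tau.$$
For small $\eta$, at most $\gamma n/2$ entries therefore change by $\tau$ or more. The same holds for $U'$. At least $\gamma n$ nodes that satisfy (4) keep their opposite signs. □

## C Proof of Theorem 1: A Fixed Architecture

Fix a graph that satisfies Lemmas 1–4.

### C.1 Four Operations

Let $\mathcal C_k$ be the column space of $g_k$. Call $z\in\mathbb R^n$ *available* at layer $k$ if $z\in S\mathcal C_{k-1}$. A unit of layer $k$ can compute $\mathrm{ReLU}(z-t\mathbf 1)$ for any available $z$ and any $t$. So we can place the following vectors in $\mathcal C_k$.

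- **Copy (2 units):** the vector $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$.
- **Step (2 units):** the indicator of $\{i:z_i>t\}$, using a steep ramp.
- **Bump (3 units):** a non-negative vector with support $\{i:t<z_i<t'\}$, using a hat function.
- **Window (4 units):** suppose that $z=z^0+\lambda z^1$, and let $T$ be the zero set of $z^0$. If $\lambda>0$ is small enough in terms of $z^0$ and $z^1$, we obtain both $\mathbf 1_T$ and the vector that equals $z^1$ on $T$ and zero elsewhere.

For the window, choose $\delta>0$ with $|z_i^0|\ge3\delta$ outside $T$, and require $\lambda\|z^1\|_\infty\le\delta$. Then $|z_i|\le\delta$ on $T$ and $|z_i|\ge2\delta$ elsewhere. Take the four ReLUs with breakpoints $\pm\delta,\pm2\delta$. Their span contains two functions that vanish outside $(-2\delta,2\delta)$ and that equal $1$ and $t/\lambda$, respectively, for $t\in[-\delta,\delta]$. Apply these functions to $z$.

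### C.2 Main Proof

Let $x$ be the first column of $X$, and put $x_k=S^kx$. By Lemma 2(a), $S^k(e_i-e_j)\ne0$ for $i\ne j$. So for almost every $X$,
$$x_k\text{ has distinct entries for every }k\ge1. \tag{5}$$

Use the first $K-2$ layers for copies, so that $x_{K-1}$ is available at layer $K-1$. Put $s=\lceil1/p\rceil$, so that $1\le sp\le2$. Sort the nodes by $x_{K-1}$, and form $\lfloor n/s\rfloor\ge\Delta/4$ disjoint blocks of $s$ consecutive nodes.

For each block $U$, a bump gives a non-negative $u\in\mathcal C_{K-1}$ with support $U$. The labelling $\mathrm{sign}(Su)\in\mathcal H$ is positive exactly on $\mathcal N(U)$. Any two blocks form an $s$-pair, so Lemma 4(a) gives $\mathrm{Ent}_\gamma(\mathcal H)\ge\ln(\Delta/4)$.

The bounds on the VC dimension follow from Proposition 2(a), and from Proposition 1 with $R=(2\Delta)^K$. □

## D Proof of Theorem 2: Deep Networks

We use $L$ layers to compute the indicator of a small set. We then use $\ell$ layers to enlarge that set, and the last layer to turn it into a labelling. The values of $L$ and $\ell$ are chosen in Section D.4. Put
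$$r=\lfloor(w-4)/7\rfloor\ge w/17,\qquad M_k=d-1+(k-1)r.$$
Write $X=(x,X')$. For a matrix or vector $F$, let $F_T$ denote its rows in $T$.

### D.1 Generic Features

**Lemma 5 (No accidental coincidences).** Almost every $X$ satisfies (5) and the following.

(a) Any $d-1$ rows of $SX'$ are linearly independent.

(b) Let $k\ge1$, and let $F$ be either $SX'$ or a matrix formed from columns of $S$. Suppose that $|T|<P$ and that $F_T$ is square and invertible. Then the zero set of $FF_T^{-1}(x_k)_T-x_k$ is exactly $T$.

*Proof.* (a) If $|T|=d-1$, then $T$ is small, so $S_T$ has full row rank by Lemma 2(a). Hence $\det(S_TX')$ is a non-zero polynomial in $X'$.

(b) The vector vanishes on $T$. Fix $X'$ and $i\notin T$. The $i$-th entry has the form $v^\top S^kx$, where $v$ does not depend on $x$, is supported on $T\cup\{i\}$, and has $v_i=-1$. By Lemma 2(a), $S^kv\ne0$. The entry therefore vanishes only for $x$ in a hyperplane. There are countably many choices of $(k,F,T,i)$, so Fubini's theorem finishes the proof. □

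### D.2 Realising a Route

A *route* of length $L\le K-1$ consists of pairwise disjoint subsets $T_k^1,\dots,T_k^r,J_k$ of $V_+$, for $1\le k\le L$, with $|T_k^a|=M_k$ and $|J_k|=r$. Let $F_1^a=SX'$. For $k\ge2$, let $F_k^a$ consist of the $M_k$ columns of $S$ indexed by $T_{k-1}^a\cup J_{k-1}$. We require that
$$(F_k^a)_{T_k^a}\text{ is invertible for all }k\text{ and }a. \tag{6}$$
If $d=1$, the sets $T_1^a$ are empty and impose no condition.

Stage $k$ of a route has $n_k=r(d+(k-1)r)\le P$ nodes. The whole route thus has at most $PK$ nodes, and is small.

Call stage $k$ *recorded* if $L-k$ is even. Let $B_k$ be the set of nodes in the recorded stages up to $k$, with $B_k=\emptyset$ for $k\le0$. Put $\mu_k=\mathbf 1_{B_k}$ if $L-k$ is even, and $\mu_k=S\mathbf 1_{B_{k-1}}$ otherwise.

**Lemma 6 (Routing).** Fix a route and $1\le k\le L$. Let $u^1,\dots,u^r$ be arbitrary vectors, with $u^a$ supported on $T_k^a\cup J_k$. Then the first $k$ layers can be chosen so that
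$$x_k,\ \mu_k,\ u^1,\dots,u^r\in\mathcal C_k.$$
In particular, the first $L$ layers can be chosen so that $\mathbf 1_{B_L}\in\mathcal C_L$.

*Proof.* We use induction on $k$. Fix $a$, and write $F=F_k^a$ and $T=T_k^a$. If $T$ is empty, omit the window for this $a$. Otherwise put
$$\xi^a=F_T^{-1}\big((x_k)_T+\lambda u^a_T\big),\qquad z^{(a)}=F\xi^a-x_k.$$
Then $z^{(a)}=z^0+\lambda z^1$, where $z^1$ agrees with $u^a$ on $T$. By Lemma 5(b), the zero set of $z^0$ is $T$. Fix $\lambda>0$ small enough for the window operation to apply for every $a$.

We have $z^{(a)}=S(v^a-x_{k-1})$ for the following vector $v^a$.

- If $k=1$, then $v^a=X'\xi^a$. The space $\mathcal C_0$ contains all the $v^a$, as well as $x_0$ and $\mu_0=0$.
- If $k\ge2$, then $v^a$ has entries $\xi^a$ on $T_{k-1}^a\cup J_{k-1}$ and is zero elsewhere. By induction, we can choose the earlier layers so that $\mathcal C_{k-1}$ contains all the $v^a$, as well as $x_{k-1}$ and $\mu_{k-1}$.

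Thus $z^{(1)},\dots,z^{(r)}$, $x_k$ and $S\mu_{k-1}$ are available at layer $k$. We build that layer from four parts.

1. A copy gives $x_k$.
2. For each $a$, a window on $z^{(a)}$ gives $\mathbf 1_{T_k^a}$ and the restriction of $u^a$ to $T_k^a$.
3. For each $j\in J_k$, a bump on $x_k$ gives $e_j$, by (5). Together with part 2, these vectors span every $u^a$.
4. If stage $k$ is not recorded, a copy gives $S\mu_{k-1}=\mu_k$. If it is recorded, then $S\mu_{k-1}=S^2\mathbf 1_{B_{k-2}}$, and a step gives $\mathbf 1_{B_{k-2}}$ by Lemma 2(c). Adding the indicators from parts 2 and 3 gives $\mu_k$.

The layer uses at most $2+4r+3r+2\le w$ units. □

### D.3 Counting Routes

The recorded set $B_L$ has size $N(L)=n_L+n_{L-2}+\cdots\le PK$. Since $n_k$ increases with $k$, the function $N$ is non-decreasing and $N(L)\ge\frac12\sum_{k\le L}n_k$. Also $P\le4dw+2(K-2)w^2$. Hence
$$N(L)\ge\tfrac12rdL+\tfrac14r^2L(L-1)\ge cPK\qquad\text{if }L\ge K/2. \tag{7}$$

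**Lemma 7 (Many different routes).** Let $N=N(L)$. There is a family $\mathcal B$ of at least $\Delta^{N/10}$ recorded sets of routes such that $|B\setminus B'|\ge N/2$ for all distinct $B,B'\in\mathcal B$.

*Proof.* Build a route stage by stage, one node at a time. Call a node of $V_+$ *eligible* if it is unused and, when it is to be added to $T_k^a$, its row of $F_k^a$ is linearly independent of the rows already chosen for that set. Choosing eligible nodes guarantees (6).

We claim that at least $Q=\lceil\sqrt\Delta\rceil$ nodes are always eligible. For $J_k$, every unused node of $V_+$ is eligible. The same holds for $T_1^a$, by Lemma 5(a).

Now let $k\ge2$, and suppose that fewer than $M_k$ rows of $F_k^a$ have been chosen. Some $\xi\ne0$ is orthogonal to all of them. By Lemma 2(b), $F_k^a\xi$ is non-zero at $\Delta^{2/3}$ or more nodes of $V_+$. The row of each such node is independent of the chosen rows. At least $\Delta^{2/3}-PK\ge Q$ of these nodes are unused, which proves the claim.

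In unrecorded stages, always take the eligible node of least index. In recorded stages, take any of the $Q$ eligible nodes of least index. This gives $Q^N$ distinct sequences of recorded nodes.

Fix a set $B$ of size $N$. At most $2^NN^NQ^{N/2}$ of the sequences have fewer than $N/2$ entries outside $B$. To see this, first choose which positions lie outside $B$. Given the earlier entries, each of those positions has at most $Q$ possible values, and each other position has at most $N$.

Repeatedly select a sequence, and discard all sequences with fewer than $N/2$ entries outside its set. Since $N\le\Delta^{1/10}$, this produces at least $(\sqrt Q/(2N))^N\ge\Delta^{N/10}$ sets. They all have size $N$, so the separation holds in both directions. □

### D.4 Main Proof

Take $\eta$ from Lemma 4(b), decreased if necessary so that $\eta<\varepsilon$ and (8) below holds.

**Choice of $\ell$.** For $0\le j\le\lfloor K/2\rfloor-1$, put $s_j=N(K-1-j)\Delta^j$. Then $s_0\le\eta n$ and $s_{j+1}\le\Delta s_j$. Let $\ell$ be the largest index with $s_\ell\le\eta n$, and put
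$$L=K-1-\ell\ge K/2,\qquad N=N(L),\qquad s=s_\ell=N\Delta^\ell.$$
If $\ell$ is the last index, then $\Delta s\ge\varepsilon n$ by (2). Otherwise $\Delta s\ge s_{\ell+1}>\eta n$. In both cases $sp\ge\eta$.

**Enlarging the sets.** Take $\mathcal B$ from Lemma 7. For each $B\in\mathcal B$, Lemma 6 gives a network with $\mathbf 1_B\in\mathcal C_L$. A step turns $S\mathbf 1_U$ into $\mathbf 1_{\mathcal N(U)}$. After $\ell$ more layers, $\mathcal C_{K-1}$ therefore contains the indicator of the iterated neighbourhood $U_B=\mathcal N^\ell(B)$.

For $1\le|U|\le2N$ and $j\le\ell$, induction with Lemma 3 gives
$$0.95\,\Delta^j|U|\le|\mathcal N^j(U)|\le1.05\,\Delta^j|U|. \tag{8}$$
Indeed, for $j<\ell$ the set $\mathcal N^j(U)$ has at most $3\eta n/\Delta$ nodes, so the lemma applies to it. The relative errors sum to
$$O\Big(\sum_{j<\ell}N\Delta^{j+1}/n+K\Delta^{-1/4}\Big)=O(\eta)+o(1).$$

For distinct $B,B'\in\mathcal B$ we have $|B\cup B'|\ge3N/2$. So (8) gives $|U_B|\le2s$ and
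$$|U_B\setminus U_{B'}|=|\mathcal N^\ell(B\cup B')|-|\mathcal N^\ell(B')|\ge(0.95\cdot1.5-1.05)s\ge s/4.$$
Thus $(U_B,U_{B'})$ is an $s$-pair.

**The output layer.** If $sp\le\theta_0$, output $\mathrm{sign}(S\mathbf 1_{U_B})$ and apply Lemma 4(a) with $\theta_1=\eta$ and $\theta_2=\theta_0$. Otherwise output $f_{U_B}$ and apply Lemma 4(b). In either case we obtain $|\mathcal B|$ members of $\mathcal H$, any two of which differ on at least $\gamma n$ nodes. By Lemma 7 and (7),
$$\mathrm{Ent}_\gamma(\mathcal H)\ge\tfrac N{10}\ln\Delta\ge cPK\ln\Delta.$$

If $\Delta\ge n^\varepsilon$, this is at least $cPK\ln n$. Proposition 1 with $R=n$ gives $\mathrm{VCdim}(\mathcal H)\le CPK\ln n$. The remaining claims follow from Proposition 2. □

## E Proof of Proposition 3: Other Hypothesis Classes

After a small decrease of $b_K$, every labelling in $\mathcal H$ is realised with no output equal to zero. It is then preserved by every sufficiently accurate approximation of the output.

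(a) Replace $(W_k,b_k)$ by $(\lambda W_k,\lambda^kb_k)$. This multiplies the output by $\lambda^K$, and meets the norm bounds for small $\lambda>0$.

(b) Make the same replacement, and also divide the parameters of the hidden layers by $1-\alpha$. As $\lambda\to\infty$, the $k$-th residual layer divided by $\lambda^k$ converges to the original $g_k$. So the residual class contains $\mathcal H$. The proof of Proposition 1 applies to the residual class without change.

(c) Let $\phi$ be the activation, with $\phi'(t_0)\ne0$. Each operation of Section C.1 can be approximated without additional units. As $\theta\to0^+$,
$$\frac{\phi(t_0+\theta z)-\phi(t_0)}{\theta\phi'(t_0)}\to z,\qquad \frac{\phi((z-t)/\theta)-\phi((z-t')/\theta)}{\phi(+\infty)-\phi(-\infty)}\to\mathbf 1_{\{t<z<t'\}},$$
provided that $t$ and $t'$ are not entries of $z$. This gives the copy, the step, the bump and the indicator in the window, with two units each.

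For the other output of the window, let $\psi(t)=\phi(t_0+2t)-\phi(t_0+t)$, which takes two units. Then $\psi(0)=\psi(\pm\infty)=0$ and $\psi'(0)=\phi'(t_0)$. With $\lambda=\theta\delta$,
$$\frac{\psi(z/\delta)}{\theta\phi'(t_0)}=\frac{\psi(z^0/\delta+\theta z^1)}{\theta\phi'(t_0)}.$$
Let $\delta\to0$ and then $\theta\to0$. The limit is $z^1$ on $T$ and zero elsewhere.

Now repeat the constructions, replacing membership of $\mathcal C_k$ by approximation to any prescribed accuracy by members of $\mathcal C_k$. In each induction step, first fix $\theta$ and $\delta$ for layer $k$. By continuity of $\phi$, the earlier layers can then be chosen accurate enough. The resulting networks produce the same labellings as before. □
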